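# Tight Bounds on the Length of Local Negotiation in Multiagent Planning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the planning mechanism of Calliess and Gordon, players and price-setting adversaries negotiate for a number of rounds fixed in advance and then adopt their average actions. We determine how many rounds are needed before no single agent can gain more than $\varepsilon$ by deviating. We assume normalized payoffs and a bounded-degree network in which messages travel one link per round.

For small $\varepsilon$ and $N\ge\varepsilon^{-2}$ sites, the worst-case answer is $\Theta(\varepsilon^{-2}\log N)$. It drops to $\Theta(\varepsilon^{-1}\log N)$ if the outcome need not be an average. The lower bounds hold for all randomized protocols with unlimited messages and computation, and a simple learning rule attains them.

We also give a bound for each individual network. Let $H(G,\lambda)$ be the greatest distance that a binary tree can span in the network $G$ when its edge length times its congestion is at most $\lambda$. Every protocol needs $H(G,\Omega(1/\varepsilon))$ rounds. On planar networks, and on all networks excluding a fixed minor, $O(H(G,O(\varepsilon^{-1}\log(1/\varepsilon))))$ rounds suffice when the outcome need not be an average.

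**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Multiagent planning, no-regret learning, Nash equilibrium, locality, lower bounds

## 1. INTRODUCTION

In this paper, we ask how well price-based negotiation scales. Calliess and Gordon [7] coordinate convex planning problems by giving each shared resource an *adversarial* agent who sets its price. If all agents have no regret, their average actions approach a Nash equilibrium. A player only has to talk to the adversaries of resources she might use, so each round is cheap even in a very large system.

The number of rounds is less clear. Regret bounds control the *sum* of all agents' incentives to deviate, whereas equilibrium is a promise to *each* agent. With $N$ agents, bounding each incentive by the sum calls for $O(N^2/\varepsilon^2)$ rounds of Greedy Projection, the learner used in [7], or $O(N/\varepsilon)$ rounds of optimistic learning [19]. Since the problem is convex and all interactions are local, one might hope to remove the dependence on $N$ altogether.

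We show that the dependence can be made logarithmic and no smaller. On bounded-degree networks with $N\ge\varepsilon^{-2}$ sites, the optimal worst-case length of an averaged local negotiation is $\Theta(\varepsilon^{-2}\log N)$ (Thm. 4.3). In this range no learning rule, optimistic or otherwise, improves on Greedy Projection's exponent of $\varepsilon$. Giving up averaging saves exactly one factor of $1/\varepsilon$.

The key idea is that a convex market can regenerate a signal. A chain of approximately rational agents carries a signal for about $1/\varepsilon$ links before their errors can erase it. But an agent who combines several chains can restore the signal while exerting little price pressure on any one of them. A tree of such chains forces an agent's plan to depend on private costs very far away.

Our second main result is that, on a wide class of networks, such trees are the only obstacle (Thm. 4.5). We repair a plan region by region while charging the agents a small fee for moving. If a repair spreads far despite the fee, we extract a tree from the sites that moved. This determines the optimal negotiation length of every bounded-degree planar or minor-free network, for unrestricted outcomes, up to a constant factor in the length and a logarithmic factor in the accuracy.

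## 2. PRELIMINARIES

### 2.1 Model and Notation

We use the game of [7]. Each player chooses a plan from a compact convex set of nonnegative vectors. The joint plan $p$ has intrinsic cost $\langle c,p\rangle$ and consumes resources $Lp$, where $L\ge0$. Resource $j$ has capacity $y_j$ and a convex overuse penalty $\beta_j$. Its adversary chooses a price in $[0,u_j]=\operatorname{dom}\beta_j^*$, on which the conjugate $\beta_j^*$ is continuous.

Write $z=(p;a)$ for plans and prices together, and put
$$F(z)=Sz+(c;y),\qquad S=\begin{pmatrix}0&L^\top\\-L&0\end{pmatrix}.$$
Agent $i$, of either kind, has action set $Z_i$. Up to terms that she does not control, her cost is
$$\Gamma_i(z)=\langle F_i(z),z_i\rangle+\psi_i(z_i).$$
Here $\psi_i=0$ for a player and $\psi_i=\beta_j^*$ for the adversary of resource $j$. We set $\psi_i=+\infty$ outside $Z_i$.

The agent's *gap* is $\Gamma_i(z)-\min_w\Gamma_i(w,z_{-i})$, and $z$ is *$\varepsilon$-Nash* if every gap is at most $\varepsilon$. Under the payments of [7], an adversary's gap is also her budget deficit.

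### 2.2 Local negotiation

The agents live at the *sites* of a connected graph $G$ with $N\ge2$ sites and degree at most a constant $\Delta\ge3$. A player may only use resources at her own site or an adjacent one. For a site $v$, the symbols $z_v,Z_v,F_v,\psi_v$ collect the agents at $v$.

We choose units so that
$$\|L\|\le1,\qquad \operatorname{diam}Z_v\le1,\qquad |\Gamma_i|\le1, \tag{1}$$
with Euclidean and spectral norms. By convexity,
$$\xi\in F_v(z)+\partial\psi_v(z_v)\ \Longrightarrow\ \text{every gap at }v\text{ is at most }\|\xi\|. \tag{2}$$

Each site initially knows $G$, $\varepsilon$, the horizon, and the data of its own agents. In each round all agents act, and then adjacent sites exchange arbitrary messages. Shared randomness is allowed. A protocol *succeeds* if, on every instance on $G$, its outcome is $\varepsilon$-Nash with probability at least $2/3$. We study two quantities:

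- $\bar T(G,\varepsilon)$ is the least successful horizon when the outcome is the average action, as in [7].
- $T(G,\varepsilon)\le\bar T(G,\varepsilon)$ is the least successful horizon when each site may output any feasible actions.

### 2.3 Trees in a network

Consider a finite rooted tree whose root has one child and whose other nodes have zero or two children. Place each node at a site, and assign to each edge a walk between the sites of its ends.

The *length* $\ell$ of this embedding is the largest number of sites on a walk, counted with repetition. Its *load* $g$ is the largest total number of visits to a site. Its *reach* is the distance in $G$ from the root to the nearest leaf.

For $\lambda\ge1$, let $H(G,\lambda)$ be the largest reach of an embedded tree with $\ell g\le\lambda$. A single shortest path shows that
$$H(G,\lambda)\ge\min\{\lfloor\lambda\rfloor-1,\operatorname{diam}G\}. \tag{3}$$

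Throughout, $c_0=10^{-8}$ and $\varepsilon$ is below a sufficiently small constant. Implied constants may depend on $\Delta$.

## 3. PROPAGATION OF PRIVATE COSTS

In this section we turn an embedded tree into two planning problems. They differ only in a bit $b$ that determines the private costs at the leaves. Every approximate equilibrium reveals $b$ at the root.

### 3.1 Introduction of relay agents

Our players mix finitely many pure plans. If $w$ is the mean of a $[0,1]$-valued function of the pure plan, then both $w$ and $1-w$ are linear in the mixture with nonnegative coefficients. The same holds for averages of such quantities.

A *link* from $w$ to $w'$ consists of two resources with consumptions $w+(1-w')$ and $(1-w)+w'$. Both have capacity 1 and penalty $\max\{0,\nu\}$. Let $\pi\in[-1,1]$ be the first price minus the second. Up to constants, the link adds $\pi w$ and $-\pi w'$ to the costs of the players concerned. The gaps of its two adversaries sum to
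$$|w-w'|-\pi(w-w'). \tag{4}$$

We use three kinds of players:

- A **source** has two plans, with values 0 and 1. The plan with value $b$ is free, and the other costs 2.
- A **carrier** has two free plans, with values 0 and 1.
- A **relay** has plans $j=0,\dots,4$. Plan $j$ has input $s_j=j/4$, cost $s_j^2/4$, and output $x_j$, where $(x_0,\dots,x_4)=(0,0,\tfrac12,1,1)$.

A *cell* of length $D+1$ is a sequence $w_0,\dots,w_{D+1}$ with a link from each term to the next. The terms $w_1,\dots,w_D$ are values of carriers, and $w_{D+1}$ is the input of the cell's relay. The *reading* $w_0$ is either the value of the cell's own source or the average output of the relays of 32 child cells. A *circuit* is a finite rooted tree of cells.

Call a relay's plans $\{0,1,2\}$ *wrong* if $b=1$, and its plans $\{2,3,4\}$ wrong if $b=0$.

**Lemma 3.1.** *Suppose all cells of a circuit have length at most $10^{-4}/\eta$. In every $\eta$-Nash profile, each relay puts mass at most $128\eta$ on wrong plans.*

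*Proof.* Fix a cell, and let $\pi_0,\dots,\pi_D$ be its net prices. Up to a constant, relay plan $j$ costs $h_j-\pi_Ds_j$, where
$$h_j=s_j^2/4+\pi'x_j,\qquad |\pi'|\le1/32.$$
The term $\pi'x_j$ comes from the parent cell, if there is one.

We first show that the input is close to the reading. We have $|h_j-h_k|\le\frac9{16}|s_j-s_k|$. By mixing her current plan with plan 0 or plan 4, the relay can therefore move her input to $w_0$ while changing the mean of $h$ by at most $\frac9{16}|w_{D+1}-w_0|$. This deviation gains at least
$$-\tfrac9{16}|w_{D+1}-w_0|-\pi_D(w_{D+1}-w_0).$$
Carrier $i$ gains $(\pi_i-\pi_{i-1})(w_i-w_0)$ by moving to $w_0$.

Add these gains to the gaps (4). All prices cancel. Since $3(D+1)$ agents are involved,
$$\sum_{i=0}^D|w_i-w_{i+1}|-\tfrac9{16}|w_{D+1}-w_0|\le3(D+1)\eta.$$
By the triangle inequality,
$$|w_{D+1}-w_0|\le7(D+1)\eta<0.001. \tag{5}$$

Next, the second differences of the relay's costs are at least $\frac1{32}-\frac1{64}=\frac1{64}$. Let $I$ consist of a cheapest plan and its cheaper neighbor. Every plan outside $I$ costs at least $1/128$ more than the minimum. So the mass outside $I$ is at most $128\eta<0.013$.

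Now let $b=1$ and induct from the leaves. A source prefers value 1 by a margin of at least 1, so its value is at least $1-\eta$. A child relay has output at least $1-128\eta$ by induction. In either case $w_0>0.987$, and (5) gives $w_{D+1}>0.98$. If $4\notin I$, the input would be below $0.76$. Hence $I=\{3,4\}$, as required.

For $b=0$, the same argument gives $w_{D+1}<0.02$, which forces $I=\{0,1\}$. □

### 3.2 Communication rounds

We now lay a circuit along a tree.

**Theorem 3.2.** *Suppose $G$ has an embedded tree of reach $r$, length $\ell$ and load $g$, with $\ell g\le c_0/\varepsilon$. Then*
$$T(G,\varepsilon)\ge r,\qquad \bar T(G,\varepsilon)\ge\frac{r}{128000\,g\,\varepsilon}.$$
*In particular, $T(G,\varepsilon)\ge H(G,c_0/\varepsilon)$ for every network $G$.*

*Proof.* First make the tree 32-ary below the root's child. From each retained internal node, follow each of the 32 binary strings of length five, stopping early at a leaf. Make a separate copy of the node reached into a child, and concatenate the walks. The new length is at most $5\ell$, and the new load is at most $16g$.

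Put one cell on each walk. Its relay sits at the parent's end, and one carrier sits at each remaining position. The adversaries of the link from $w_i$ to $w_{i+1}$ sit with the owner of $w_{i+1}$. Put a source at every leaf. All interactions are then within a site or between adjacent sites.

Each visit to a site adds at most 6 to the squared diameter of its action set. The rows and columns of $L$ have sums at most 10 and 2, so $\|L\|<5$. All costs have absolute value at most 3.

Multiply plan sets and price caps by $s=1/(10\sqrt g)$, multiply $L$ by $1/5$, and multiply $c$ and $y$ by $s/5$. The resulting instance satisfies (1), and all costs have been divided by $500g$. So Lemma 3.1 applies to its $\varepsilon$-Nash profiles with $\eta=500g\varepsilon$, because $5\ell\eta\le10^{-4}$.

Draw $b$ uniformly. If the horizon $n$ is less than $r$, the final plan of the relay at the root's site is independent of $b$. Any mixture puts mass at least $1/2$ on wrong plans for some value of $b$. So the protocol fails with probability at least $1/2$.

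For an averaged outcome, this relay's first $\min\{n,r\}$ actions are independent of $b$. With probability at least $1/2$, her average therefore has wrong mass at least $\min\{n,r\}/(2n)$. This exceeds $128\eta$ whenever $n<r/(256\eta)$. □

To discuss individual rationality, [7] also assumes that every player has a plan using no resources. The theorem survives this assumption with different constants. Before scaling, give each player such a plan at cost 10. An $\eta$-Nash profile puts mass at most $\eta/7$ on it. Moving that mass to a fixed ordinary plan gives a $2\eta$-Nash profile of the original circuit, and this operation commutes with averaging.

## 4. OPTIMAL NEGOTIATION

We give two protocols. The first is a learning rule that matches Thm. 3.2 in the worst case. The second nearly matches it network by network.

### 4.1 Negotiation by learning

Put $\mu=\varepsilon/2$ and $\rho=1/(1+\mu/4)$. Starting from any $z^0=z^1$, agent $i$ plays
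$$z_i^{t+1}=\arg\min_w\Big\{\big\langle F_i(z^t)+\rho(F_i(z^t)-F_i(z^{t-1})),w\big\rangle+\psi_i(w)+\tfrac\mu2\|w-z_i^1\|^2+2\|w-z_i^t\|^2\Big\}. \tag{6}$$
This is operator extrapolation [13] applied to a regularized game. It uses only the prices and consumptions exchanged in [7].

We localize its analysis with exponential weights, in the manner of Combes and Thomas [8]. Let
$$\alpha=\frac{\mu}{2\Delta},\qquad \Lambda=\max_v\sum_ue^{-\alpha\operatorname{dist}(u,v)}\le N.$$

**Lemma 4.1.** *After $O(\varepsilon^{-1}\log(\Lambda/\varepsilon))$ rounds, the iterates of (6) are $\varepsilon$-Nash.*

*Proof.* Let $z^\circ$ be the saddle point of the regularized game, so that $0\in F(z^\circ)+\mu(z^\circ-z^1)+\partial\psi(z^\circ)$. Write $e_t=z^t-z^\circ$ and $d_t=z^t-z^{t-1}$. Optimality in (6) and monotonicity of $\partial\psi_u$ give, at every site $u$,
$$\big\langle(Se_{t+1}-Sd_{t+1}+\rho Sd_t+\mu e_{t+1}+4d_{t+1})_u,\ (e_{t+1})_u\big\rangle\le0. \tag{7}$$

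Fix a site $v$. Let $P$ multiply block $u$ by $e^{-\alpha\operatorname{dist}(u,v)/2}$, and put $\tilde e_t=Pe_t$, $\tilde d_t=Pd_t$, $\tilde S=PSP^{-1}$. Each block row and block column of $\tilde S-S$ has at most $\Delta$ nonzero blocks, each of norm at most $\alpha$. Hence $\|\tilde S-S\|\le\mu/2$. Since $S$ is skew-symmetric, $\langle\tilde Sx,x\rangle\ge-\frac\mu2\|x\|^2$. Also, $M=\tilde S/2$ has norm at most 1.

Sum (7) with weights $\frac12e^{-\alpha\operatorname{dist}(u,v)}$ to obtain
$$\rho^{-1}\|\tilde e_{t+1}\|^2-\langle M\tilde d_{t+1},\tilde e_{t+1}\rangle+\|\tilde d_{t+1}\|^2\le\|\tilde e_t\|^2-\rho\langle M\tilde d_t,\tilde e_t+\tilde d_{t+1}\rangle.$$
Define $V_t=\rho^{-1}\|\tilde e_t\|^2-\langle M\tilde d_t,\tilde e_t\rangle+\frac12\|\tilde d_t\|^2$. Using $|\langle M\tilde d_t,\tilde d_{t+1}\rangle|\le\frac12\|\tilde d_t\|^2+\frac12\|\tilde d_{t+1}\|^2$, we get $V_{t+1}\le\rho V_t$. Moreover, $V_t\ge\frac12\|\tilde e_t\|^2$ and $V_1\le2\Lambda$. So $\|\tilde e_t\|\le2\sqrt\Lambda\,\rho^{(t-1)/2}$.

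By (6), the set $F_v(z^{t+1})+\partial\psi_v(z_v^{t+1})$ contains
$$(\tilde S\tilde d_{t+1}-\rho\tilde S\tilde d_t-4\tilde d_{t+1})_v-\mu(z_v^{t+1}-z_v^1).$$
For $t\ge2$, this vector has norm at most $\mu+32\sqrt\Lambda\,\rho^{(t-2)/2}$. Now apply (2). □

To obtain an averaged outcome, the agents repeat what they have learned.

**Lemma 4.2.** *Suppose an $\varepsilon/2$-Nash profile $\hat z$ is played in every round after round $n_0$. For $n\ge12n_0/\varepsilon$, the average of the first $n$ profiles is $\varepsilon$-Nash, and no agent's regret exceeds $\varepsilon n$ during these rounds.*

*Proof.* The average is $\bar z=(1-s)\hat z+sz'$, with $s=n_0/n$ and $z'$ feasible. The cost $\Gamma_i$ is convex in $z_i$, affine in $z_{-i}$, and bounded by 1 in absolute value. So $\Gamma_i(\bar z)\le\Gamma_i(\hat z)+4s$, and $\Gamma_i(w,\bar z_{-i})\ge\Gamma_i(w,\hat z_{-i})-2s$ for all $w$. Each gap is thus at most $\varepsilon/2+6s\le\varepsilon$.

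Regret is at most the sum of the per-round gaps, which is at most $2n_0+\varepsilon n/2\le\varepsilon n$. □

As in [6], an agent can protect herself by switching to any no-regret algorithm if her regret exceeds $\varepsilon n$. The switch never occurs when everyone follows the protocol. For horizon $n$ we may take $\varepsilon=\Theta(\sqrt{\log(Nn)/n})$. This gives a known-horizon algorithm with sublinear regret against arbitrary opponents.

**Theorem 4.3.** *Let $N\ge\varepsilon^{-2}$. Over networks with at most $N$ sites and degree at most $\Delta$,*
$$\max_GT(G,\varepsilon)=\Theta(\varepsilon^{-1}\log N),\qquad \max_G\bar T(G,\varepsilon)=\Theta(\varepsilon^{-2}\log N).$$

*Proof.* Lemmas 4.1 and 4.2 give the upper bounds.

For the lower bounds, take a complete binary tree of depth $h=\lfloor\frac12\log_2N\rfloor$. Replace each edge by a path with $D=\lfloor c_0/(9\varepsilon)\rfloor$ edges. This network has at most $2^{h+1}D\le N$ sites. With an extra root placed at its top site, the tree is embedded with length $D+1$, load 3 and reach $hD$. Apply Thm. 3.2. □

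### 4.2 Negotiation by local repair

Call $G$ *$K$-decomposable* if, for every $r\ge1$, its sites can be partitioned into clusters with two properties:

- Each cluster has diameter at most $Kr$, measured in $G$.
- The clusters can be colored with $K$ colors so that distinct clusters of one color are more than $r$ apart.

Grids of fixed dimension are $K$-decomposable for a constant $K$. So are all graphs excluding a fixed minor, including trees and planar graphs: this is the statement that such classes have finite Assouad–Nagata dimension [15].

Our protocol repairs one cluster at a time. The next lemma, which holds on every bounded-degree network, limits how far a repair can spread. Write $f(A)=\sum_{u\in A}f_u$.

**Lemma 4.4.** *Let $0<\theta\le1/2$, and let $C$ be a nonempty set of sites. Suppose that numbers $f_u\in[0,1]$ satisfy*
$$\theta f(A)\le\sum_{u\in A,\ w\notin A,\ u\sim w}f_uf_w\qquad\text{for every }A\text{ disjoint from }C. \tag{8}$$
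*Then every site with $f_v>0$ lies within distance $2H(G,\lambda)$ of $C$, where $\lambda=O(\theta^{-1}\log(1/\theta))$ depends only on $\theta$ and $\Delta$.*

*Proof.* We divide the support of $f$ into groups, route a flow from the groups toward $C$, and round the flow to a tree.

**Discarding small values.** Put $\gamma=\theta/2$ and $\tau=\gamma/\Delta$. By (8) for a singleton, a site outside $C$ with positive value has a neighbor with value at least $\tau$. At the price of one unit of distance, we may assume $f_v\ge\tau$.

Let $U$ be the component of $v$ in the subgraph induced by $\{f\ge\tau\}$. For $A\subseteq U\setminus C$, edges leaving $U$ contribute at most $\Delta\tau f(A)$ to (8). Therefore
$$\gamma f(A)\le\sum_{u\in A,\ w\in U\setminus A,\ u\sim w}f_uf_w. \tag{9}$$
In particular, $U$ meets $C$. Call $\gamma f(A)$ the *mass* of $A$.

**Balls have mass.** Let $t_0=2\lceil2/\gamma\rceil+1$, and consider a ball of radius $t_0$ in the graph $U$ that avoids $C$. Let $M_t$ and $s_t$ be the sums of $f$ over the concentric ball and sphere of radius $t$. By (9), $\gamma M_t\le s_ts_{t+1}$ for $t\le t_0$. Taking $t=0$ gives $M_1\ge\gamma$. For $2\le t\le t_0$,
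$$M_{t+1}=M_{t-1}+s_t+s_{t+1}\ge M_{t-1}+2\sqrt{\gamma M_{t-1}}\ge\big(\sqrt{M_{t-1}}+\sqrt\gamma/2\big)^2.$$
Hence $\gamma M_{t_0}\ge1$.

**Forming groups.** Choose a maximal set of centers in $U$ at pairwise distances greater than $2t_0$, measured in $U$. Take a shortest-path forest from these centers. Each of its trees has depth at most $2t_0$ and contains the ball of radius $t_0$ about its center.

Let $X$ be the union of the trees that meet $C$. All of $X$ lies within distance $4t_0$ of $C$. If $v\in X$, the bound (10) below is immediate, so assume $v\notin X$.

Every other tree has mass at least 1. List its sites in depth-first preorder, and cut the list into consecutive *groups* of mass between 1 and 3. Any two sites of a group are joined by a path in the forest with at most $4t_0+1$ sites, which we call an *inner path*.

The inner paths of a group lie in the part of the depth-first traversal between the first visits to its first and last members. These time intervals are disjoint for different groups. The traversal visits a site at most $\Delta+1$ times, so each site lies on inner paths of at most $\Delta+1$ groups.

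**Routing.** Let $Q=\lceil\tau^{-2}\rceil$, and give each edge $uw$ of $U$ the capacity $\lceil Qf_uf_w\rceil\le2Qf_uf_w$. By (9) and max-flow min-cut, all sites $u\in U\setminus X$ can simultaneously send $Q\gamma f_u$ units to $X$. In particular, every group can send $Q$ units.

By integrality of flows, there are $Q$ simple paths from each group to $X$ that together respect the capacities. Stop each path when it first meets $X$. At most $2\Delta Qf_u$ of the paths contain any given site $u$.

Put $n=\lceil108\Delta/\gamma\rceil$. Call a group *active* if all of its paths have more than $n$ sites. Every site of an inactive group lies within distance $8t_0+n$ of $C$.

**Rounding.** Each active group makes $m$ independent draws. A draw picks one of the group's $Q$ paths and a number $k\in\{1,\dots,n\}$, both uniformly, and keeps the first $k$ sites of the path. It ends outside $X$, and hence in some group.

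The expected number of draws through a given site is at most $2\Delta m$. The expected number ending in a group $J$ is at most $2\Delta mf(J)/n\le m/18$. Call it a bad event if a site carries at least $12\Delta m$ draws, or if a group receives at least $m/3$.

A sum $Y$ of independent indicators satisfies $\Pr[Y\ge t]\le2^{-t}$ whenever $t\ge6\,\mathbb EY$ [17]. So each bad event has probability at most $2^{-m/3}$.

A bad event depends on the draws of at most $6\Delta Q/\gamma$ groups, and each group affects at most $2Qn$ events. Each event is thus independent of all but $d\le12\Delta Q^2n/\gamma$ others. By the Lovász local lemma, all bad events can be avoided if $e\,2^{-m/3}(d+1)\le1$. This holds for some $m=O(\log(1/\theta))$. Fix such draws.

**Building the tree.** The draws of any $q$ active groups end in at least $3q$ distinct groups. By Hall's theorem, we can assign to each active group three groups in which its draws end, with no group assigned twice.

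Let $J_0$ be the group of $v$. For each active group, keep two of its assigned groups other than $J_0$ as its children. Every group has at most one parent, and $J_0$ has none. So $J_0$ and its descendants form a finite binary tree whose leaves are inactive.

Place each group at one of its sites, with $J_0$ at $v$, and add a root at $v$. Join each parent to each child by an inner path, the drawn path, and another inner path. The length is at most $n+8t_0+2$, and the load is at most $12\Delta m+3(\Delta+1)+1$.

Let $\lambda$ be the product of these two bounds. The tree has reach at least $\operatorname{dist}(v,C)-8t_0-n$. Restoring the unit lost at the start, every site with positive value lies within distance
$$H(G,\lambda)+8t_0+n+1 \tag{10}$$
of $C$. By (3), either $8t_0+n+1\le H(G,\lambda)$ or $\operatorname{diam}G\le H(G,\lambda)$. The lemma follows in both cases. □

We can now compare the repair protocol with the best protocol for the same network.

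**Theorem 4.5.** *For each $K$ and $\Delta$ there is a constant $C_0$ such that every $K$-decomposable network of degree at most $\Delta$ satisfies*
$$H(G,c_0/\varepsilon)\ \le\ T(G,\varepsilon)\ \le\ C_0\,H\big(G,\ C_0\,\varepsilon^{-1}\log(1/\varepsilon)\big).$$

*Proof.* The lower bound is Thm. 3.2.

For the upper bound, put $\theta=\varepsilon/K$ and $R=2H(G,\lambda)$, with $\lambda$ from Lemma 4.4. Since $G$ is public, all sites can fix the same decomposition with $r=2R+2$.

We maintain a profile $z$ and vectors $\xi_u\in F_u(z)+\partial\psi_u(z_u)$. Initially $z_u$ minimizes $\psi_u$, and $\xi_u=F_u(z)$.

To *repair* a cluster $C$, let $W$ be the set of sites within distance $R+1$ of $C$. Put $\hat\xi_u=0$ on $C$ and $\hat\xi_u=\xi_u$ elsewhere. Find a profile $z'$ that equals $z$ outside $W$ and satisfies, for $u\in W$,
$$\hat\xi_u-\theta k_u\in F_u(z')+\partial\psi_u(z'_u),\qquad k_u\in\partial\|\cdot\|\,(z'_u-z_u). \tag{11}$$
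Thus each site pays a fee of $\theta$ per unit of movement. A solution exists by Brouwer's theorem, applied to the continuous map
$$z'\mapsto\Big(\operatorname{prox}_{\psi_u+\theta\|\cdot-z_u\|}\big(z'_u-F_u(z')+\hat\xi_u\big)\Big)_{u\in W}.$$

Let $\delta=z'-z$ and $f_u=\|\delta_u\|\le1$. For $u\in W\setminus C$, monotonicity of $\partial\psi_u$ gives
$$\theta f_u\le-\langle(S\delta)_u,\delta_u\rangle.$$
The same inequality is trivial outside $W$. Sum it over a set $A$ disjoint from $C$. Terms internal to $A$ cancel because $S$ is skew-symmetric, and each edge $uw$ leaving $A$ contributes at most $f_uf_w$. This is (8).

By Lemma 4.4, only sites within distance $R$ of $C$ move. So $F$ is unchanged outside $W$. We preserve the invariant by replacing $z$ with $z'$ and, on $W$, replacing $\xi_u$ with $\hat\xi_u-\theta k_u$.

Clusters of one color have disjoint sets $W$, so they can be repaired simultaneously. Gathering the data and returning the solution takes $O(KR)$ rounds per color.

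After a site's own cluster has been repaired, $\|\xi_u\|\le\theta$. Each later color adds at most $\theta$. At the end $\|\xi_u\|\le K\theta=\varepsilon$ everywhere, and (2) completes the proof. □

Together with Lemma 4.2, this tells us exactly when negotiation time is independent of size.

**Corollary 4.6.** *For a family of $K$-decomposable networks of degree at most $\Delta$, the following are equivalent:*

1. *For every $\varepsilon$, $\bar T(G,\varepsilon)$ is bounded over the family.*
2. *For every $\varepsilon$, $T(G,\varepsilon)$ is bounded over the family.*
3. *For every $\lambda$, $H(G,\lambda)$ is bounded over the family.*

## 5. RELATED WORK

The factor $N$ lost in passing from regret to individual incentives also appears in the standard analysis of zero-sum polymatrix games (e.g., [16]). The closest upper bound to ours is due to Ao, Cen and Chi [2]. For bounded degree and boundedly many actions, their regularized optimistic dynamics reach an $\varepsilon$-Nash last iterate in $O(\varepsilon^{-1}\log(N/\varepsilon))$ rounds. The worst-case upper bound on $T$ is therefore essentially theirs; Lemma 4.1 replaces $N$ by the local quantity $\Lambda$.

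Up to payoff terms that do not affect incentives, our circuits are bounded-degree zero-sum polymatrix games with at most five actions per agent. So Thm. 4.3 shows that, for $N\ge\varepsilon^{-2}$, the rate of [2] is optimal among all local protocols, including its logarithm.

Hirvonen et al. [12] brought distributed lower bounds to graphical games. Their bounds concern pure equilibria of discrete games. For the minority game they are $\Omega(\log N)$ deterministically and $\Omega(\log\log N)$ with randomness, and Balliu et al. [3] give polylogarithmic algorithms for such potential problems. Our lower bound applies to approximate equilibria of convex problems and is unaffected by randomness.

Lower bounds for distributed linear programming [11, 14] concern the value of a global objective, while an equilibrium only has to satisfy local conditions. For one such local condition, locally optimal load balancing, the time can be independent of $N$ on all bounded-degree graphs [10]. Thm. 4.3 shows that this does not extend to convex planning.

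Several of our tools have a history. Relays combine von Neumann's signal restoration [18] with the idea of computing by game gadgets [9]. The movement fee is a form of dry friction [1], and repairing by color classes is related to local mending [4]. Lemma 4.4 is a finite, weighted relative of the theorem of Benjamini and Schramm that a graph with positive Cheeger constant contains a tree with the same property [5]. Rounding short paths by the local lemma is a known technique [20].

## 6. EXAMPLES

In the first two examples, $D=\lfloor c_0/(9\varepsilon)\rfloor$.

**Grids.** On every sufficiently large square grid,
$$T=\Theta(\varepsilon^{-1}\log(1/\varepsilon)),\qquad \bar T=\Theta(\varepsilon^{-2}\log(1/\varepsilon)).$$
The upper bounds follow from $\Lambda=O(\varepsilon^{-2})$. For the lower bounds, let $h=\lfloor\log_2D\rfloor$. Place node $i\in\{0,\dots,2^k-1\}$ of level $k\le h$ of a binary tree at $(kD,\,i2^{h-k})$. Route each edge vertically and then horizontally. The length is at most $2D+1$, the load is 3, and the reach is $hD$.

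**Intermediate growth.** Fix $0<\zeta<1$ and a sufficiently large constant $K'$. Among networks whose balls of radius $r$ have at most $K'e^{r^\zeta}$ sites, the worst case is $T=\Theta(\varepsilon^{-1/(1-\zeta)})$, and $\bar T$ is larger by a factor $\Theta(1/\varepsilon)$.

For the upper bounds, $\log\Lambda=O(\varepsilon^{-\zeta/(1-\zeta)})$. For the lower bounds, use the subdivided tree of Thm. 4.3 with depth $h=\lfloor D^{\zeta/(1-\zeta)}\rfloor$. Its balls have $O((r+1)2^{\min\{h,r/D\}})$ sites, and $\min\{h,r/D\}\le h^{1-\zeta}(r/D)^\zeta\le r^\zeta$.

**Exponential growth with fast negotiation.** Take complete binary trees, and replace each edge at depth $d\ge1$ by a path with $1+\nu_2(d)$ edges, where $\nu_2(d)$ is the exponent of 2 in $d$. This at most doubles the depth, so the diameter remains $O(\log N)$. Nevertheless, negotiation time is independent of $N$.

To see this, fix $\lambda$ and choose $i$ with $2^i>\lambda(2(i+1)\lambda+1)$. Mark every site that has no site of degree three within distance $(i+1)\lambda$. Sufficiently long paths recur at regularly spaced depths, so the unmarked components have diameter at most some $D'(\lambda)$.

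An embedded tree with $\ell g\le\lambda$ and reach greater than $D'+1$ passes a marked site within distance $D'+1$ of its root. Some non-root node lies within distance $\lambda$ of that site. The surrounding path has no room for $2^i$ descendants of this node, so a leaf occurs within $i$ generations. Hence $H(G,\lambda)\le D'+1+(i+1)\lambda$, and Corollary 4.6 applies.

## 7. DISCUSSION

We determined how far the equilibrium guarantee of [7] can be improved under local communication. On bounded-degree networks with $N\ge\varepsilon^{-2}$ sites, changing the learners brings the worst-case horizon down to $\Theta(\varepsilon^{-2}\log N)$, and changing the outcome rule as well brings it to $\Theta(\varepsilon^{-1}\log N)$. On decomposable networks, the horizon is governed by the binary trees that fit inside the network.

Two questions remain open: whether the factor $\log(1/\varepsilon)$ in Thm. 4.5 can be removed, and whether Corollary 4.6 holds without decomposability. Our lower bounds do not apply when instantaneous global broadcast is available. The repair protocol, unlike the learning rule (6), requires nearby sites to share their private data. Like [7], we bound the incentive to deviate from the outcome and do not address the incentive to follow the protocol.
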